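# Exact Error Exponents for Boundary Detection under Heavy Tails and Spike Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the probability of miscounting or misplacing multiple mean changes can tend to zero. The error laws may vary with time inside any convex, compact, reflection-invariant class, and a fixed fraction of the data may be arbitrary spike points. The minimax error exponent is the smallest of three terms, which arise from splitting a segment, shifting a boundary and inserting a bump. A polynomial-time screening and refinement procedure attains every smaller exponent. A matching lower bound holds whenever the segment levels are identifiable or the number of changes is unrestricted. Under a variance bound alone, the exponent for counting is explicit and changes form at a jump of four standard deviations.

## 1 Introduction

Consistency results for change point algorithms say that a wrong segmentation becomes unlikely, but they seldom say how unlikely it can be made. The Bayesian model selection (BMS) method of Jiang, Yin and Dominici [11] uses this speed to compare priors. Their main result, Theorem 2 of [11], concerns independent errors with finite variances, jumps exceeding $\delta$ and segments of length at least $\lambda$. It takes a radius $r$, written $n_I$ there, with $r/\log n\to c\in(0,\infty]$ and $\limsup r/\lambda<1/2$. It asserts that the changes are counted correctly and located within $r$, except with probability $O[\max\{e^{-r\delta^2},a_r\}]$. The best case, given by the inverse moment prior of [12], is $a_r=\exp(-r^{\varsigma})$ with a fixed $\varsigma<1$.

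Other work has identified the signal strength needed for consistency. Optimal rates, up to constants, are obtained in [3, 18, 19]. Exponential bounds on miscounting in exponential families appear in [6], and sharp Gaussian detection constants in [10]. For finite variance with contamination, Li and Yu [14] find the detection boundary up to constants. Exact large-deviation risks are known for a single change point [13, 16], and for a single mean under moment constraints [17]. We know of no exact minimax exponent for an unknown number of changes with unknown levels.

In this paper we find that exponent for a general class of errors. In the setting of [11] with fixed $\delta$ and $c=\infty$, the bound $\exp(-r^\varsigma)$ improves to $\exp\{-(E^*+o(1))r\}$ with an explicit $E^*>0$, which no procedure can improve. For finite $c$, we obtain the critical constant below which every procedure fails. The number of changes may grow with $n$. The spike points that motivate [11], but are absent from its theory, are part of our model.

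The result is attained by a new procedure, not by BMS itself. We keep all signals that pass a family of local tests, as in [6], and report the midpoint of the surviving locations, as in large-deviation estimation [13, 16]. The tests come from the duality between convex hypotheses and Hellinger affinity [1, 7]. Candidate jumps are bounded away from zero, which is a hard form of the non-locality of [12]. The main new tool is a deterministic matching lemma (Lemma 5). It shows that no arrangement of changes, however long, is harder than a single split or a single shift.

## 2 Minimax detection of multiple change points

### 2.1 Probability model

The change points $t_1<\dots<t_{p_0}$ of $\theta\in\mathbb R^n$ are the indices $t$ with $\theta_t\ne\theta_{t-1}$. Put $t_0=1$ and $t_{p_0+1}=n+1$. Let $\Theta(\lambda,\delta)$ consist of the signals with $t_{j+1}-t_j\ge\lambda$ for $0\le j\le p_0$ and with all jumps at least $\delta$ in absolute value. We observe

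$$Y_l=\theta_l+\xi_l,\qquad l=1,\dots,n.$$

The errors are independent. Their laws may depend on $l$ and belong to the contamination class [9]

$$\mathcal Q=\{(1-\varepsilon)P+\varepsilon H:\ P\in\mathcal P,\ H\text{ any law on }\mathbb R\}.$$

We use the following conditions.

**(A1)** $\mathcal P$ is nonempty, convex, weakly compact and invariant under $x\mapsto-x$, and $0\le\varepsilon<1/2$. The quantities $\mathcal P$, $\varepsilon$ and $\delta>0$ do not depend on $n$.

**(A2)** The positive integers $r,\lambda,p$ satisfy $2r<\lambda$, $3\le p\le n/\lambda-1$, and

$$\lambda/r\to\ell\in[2,\infty],\qquad (\log n)/r\to a<\infty,\qquad (\log p)/r\to b.$$

Condition (A1) allows individual laws to be skewed. The model of [11] corresponds to $\varepsilon=0$ and $\mathcal P=\mathcal V_\sigma$, the class of laws with mean zero and variance at most $\sigma^2$. This class is compact by tightness and uniform integrability.

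The minimax failure probability is

$$R_n=\inf\ \sup\ \Pr\Big(\hat p\ne p_0\ \text{ or }\ \max_j|\hat t_j-t_j|>r\Big).$$

The infimum is over all estimators. The supremum is over all error laws in $\mathcal Q$ and all $\theta\in\Theta(\lambda,\delta)$ with $p_0\le p$. Taking $p=\lfloor n/\lambda\rfloor-1$ leaves the number of changes unrestricted.

### 2.2 Limits of change point detection

For laws $P,Q$ with densities $g,g'$, and for $0\le s\le1$, put $A_s(P,Q)=\int_{\{gg'>0\}}g^{1-s}g'^{\,s}$. Let $Q_d$ denote $Q$ shifted by $d$, and define

$$\psi_s(d)=-\log\sup_{P,Q\in\mathcal Q}A_s(P,Q_d)\quad(0<s<1),\qquad \phi=\psi_{1/2}.$$

Let $\mathcal D=\{(v,w):|v-w|\ge\delta\}$. Let $\mathcal D_0$ be the set of $w$ such that $(v,w)\in\mathcal D$ for some $v$ with $\phi(v)=0$. For $\ell<\infty$, set $E^*=\min(E_1,E_2,E_3)$, where

$$
\begin{aligned}
\text{Split:}\quad&E_1=\ell\kappa-b,\qquad \kappa=\inf_{\mathcal D}\{\phi(v)+\phi(w)\},\\
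\text{Shift:}\quad&E_2=2\inf_{\mathcal D}\{\ell\phi(v)+\phi(w)\}-b,\\
\text{Bump:}\quad&E_3=\inf_{w\in\mathcal D_0}\ \sup_{0<s<1}\{\ell\psi_s(w)-(1-s)a-sb\}.
\end{aligned}
$$

For $\ell=\infty$, set $E^*=2\inf_{\mathcal D_0}\phi-b$. The lower bound needs one more condition.

**(A3)** At least one of the following holds: $\phi(d)>0$ for all $d\neq0$; $a=b$; $\ell=\infty$.

Condition (A3) is automatic when the number of changes is unrestricted, as in [11]. It also holds when $r/\log n\to\infty$, and when $\mathcal Q=\mathcal V_\sigma$.

**Theorem 1.** *Under (A1)–(A3),*

$$\limsup_{n\to\infty}\,(-r^{-1}\log R_n)\le\max(E^*,0).$$

*If $E^*<0$, then $R_n\to1$.*

All proofs are in the Appendix. For unrestricted $p$ and finite $\ell$, Theorem 1 shows that $r/\log n\to c>0$ does not suffice for uniform consistency: every procedure fails if $c\ell\kappa<1$.

### 2.3 Candidate signal selection

A *score* is either the zero function or a continuous function $f$ that takes a single value outside some compact set and satisfies $\sup_{Q\in\mathcal Q}\int e^f\,dQ<1$. Thus $e^f$ is an e-variable in the sense of [8], and it plays the role of a Bayes factor that is valid throughout $\mathcal Q$.

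Fix a target exponent $E>0$, an integer $M\ge2$ and a finite set $\mathcal F$ of scores containing $0$. By uniform continuity, there is an $\eta>0$, with $\delta/\eta$ an integer, such that

$$\int e^{f(x+u)}\,dQ(x)\le1\qquad(f\in\mathcal F,\ Q\in\mathcal Q,\ 0\le u\le\eta).\tag{1}$$

Let $W_i=[i-M\lambda,i+M\lambda)\cap\{1,\dots,n\}$. The local evidence against a signal $\vartheta$ is

$$S_i(\vartheta)=\max\sum_{l\in W_i}f_l(Y_l-\vartheta_l),$$

where the maximum is over sequences $(f_l)$ in $\mathcal F$ that switch at most $4M$ times. There are at most $N_0=(2M\lambda)^{4M}|\mathcal F|^{4M+1}$ such sequences. Flat windows can be far more numerous than windows containing a change, so we use two thresholds,

$$z_0=(E+a)r,\qquad z_1=(E+b)r.$$

> **Algorithm 1: Screening**
>
> (1) Consider the signals $\vartheta\in\Theta(\lambda,\delta)$ with values in $\eta\mathbb Z$.
>
> (2) For every $i$, require $S_i(\vartheta)<z_0$ if $\vartheta$ is constant on $W_i$, and $S_i(\vartheta)<z_1$ otherwise.
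>
> (3) The signals meeting all the requirements form the candidate set $\mathcal C$.

**Proposition 1.** *Let $\theta\in\Theta(\lambda,\delta)$ have at most $p$ change points. With probability at least*

$$1-N_0\big(ne^{-z_0}+2M\lambda p\,e^{-z_1}\big),$$

*some member of $\mathcal C$ has exactly the change points of $\theta$.*

### 2.4 Number and locations of change points

> **Algorithm 2: Refinement**
>
> (1) If $\mathcal C$ is empty, or its members have different numbers of change points, return $\hat p=0$.
>
> (2) Otherwise, let $\hat p$ be their common number of change points, and return
> $$\hat t_j=\Big\lfloor\tfrac12\Big\{\min_{\vartheta\in\mathcal C}t_j(\vartheta)+\max_{\vartheta\in\mathcal C}t_j(\vartheta)\Big\}\Big\rfloor,\qquad j=1,\dots,\hat p.$$

When $\ell=\infty$, both algorithms are run with a large fixed multiple of $r$ in place of $\lambda$.

**Theorem 2.** *Assume (A1) and (A2), and let $0<E<E^*$. There are $\mathcal F$ and $M$, not depending on $n$, such that*

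$$\Pr\Big(\hat p=p_0,\ \max_j|\hat t_j-t_j|\le r\Big)\ge1-\exp\{-Er+o(r)\},$$

*uniformly over the signals and error laws in the definition of $R_n$. The estimator can be computed with polynomially many arithmetic operations and score evaluations. If (A3) also holds, then*

$$\lim_{n\to\infty}\,(-r^{-1}\log R_n)=\max(E^*,0).$$

The guarantee for the estimator does not need independence. It holds whenever the conditional law of each error, given the past, lies in $\mathcal Q$.

## 3 Errors with finite variance

### 3.1 Sequences without spikes

Let $\mathcal Q=\mathcal V_\sigma$ and write $d=2\sigma\sinh\alpha$. Two-point laws are least favorable here, a fact due to Nishiyama [15], and

$$\psi_s(d)=\log\frac{\cosh\alpha}{\cosh\{(1-2s)\alpha\}},\qquad \phi(d)=\frac12\log\Big(1+\frac{d^2}{4\sigma^2}\Big).\tag{2}$$

Lemma 6 gives a short derivation. For example, if $\log n\ll r\ll\lambda$, Theorem 2 reads

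$$R_n=\{1+\delta^2/(4\sigma^2)\}^{-r\{1+o(1)\}}.$$

Let $C_n$ be the minimax probability of the event $\hat p\ne p_0$ alone.

**Corollary 1.** *Let $\mathcal Q=\mathcal V_\sigma$ with $\sigma,\delta$ fixed. Suppose that $3\le p\le n/\lambda-1$, $(\log n)/\lambda\to a'<\infty$ and $(\log p)/\lambda\to b'$. Then $-\lambda^{-1}\log C_n\to\max(G,0)$, where*

$$G=\min\Big[\kappa-b',\ \sup_{0<s<1}\{\psi_s(\delta)-(1-s)a'-sb'\}\Big],\qquad
\kappa=\begin{cases}\log\{1+\delta^2/(16\sigma^2)\},&\delta\le4\sigma,\\ \log\{\delta/(2\sigma)\},&\delta\ge4\sigma.\end{cases}$$

*If $G<0$, then $C_n\to1$.*

With unrestricted $p$, the critical spacing is therefore $(\log n)/\kappa$. Gaussian errors have $\kappa=\delta^2/(16\sigma^2)$, in agreement with the constant in [10]. Heavy tails thus carry a strict cost at every fixed $\delta/\sigma$. The cost disappears for vanishing jumps.

**Corollary 2.** *Let $\mathcal Q=\mathcal V_\sigma$, $\delta/\sigma\to0$ and $T=r\delta^2/\sigma^2\to\infty$. Assume (A2) with its last two limits replaced by $\log(n/r)/T\to a<\infty$ and $(\log p)/T\to b$. Then $-T^{-1}\log R_n\to\max(E^*,0)$, where $E^*$ is computed with $\delta=1$ and $\psi_s(d)=s(1-s)d^2/2$.*

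Improving the rate of [11] does not require knowledge of $\delta$ or $\sigma$. Suppose that $r/\log n\to\infty$, and take any sequence $\rho_n=o(r)$. Let procedure $k$ be tuned to $\sigma=k$, $\delta=1/k$, $\lambda=2r+1$ and unrestricted $p$. By Theorem 2, it fails with probability at most $e^{-\rho_n}$ once $n$ reaches some $n_k$. Run the procedure with the largest $k\le n$ such that $n_k\le n$. Since the models are nested, this eventually achieves $e^{-\rho_n}$ for every fixed $\delta$ and $\sigma$. The choice $\rho_n=r/\log r$ beats $\exp(-r^\varsigma)$ for all $\varsigma<1$.

### 3.2 Sequences with spike points

**Corollary 3.** *Let $\mathcal P=\mathcal V_\sigma$ and $0<\varepsilon<1/2$, and assume (A1) and (A2) with $a=0$. If*

$$\delta>4\sigma\sqrt{\varepsilon/(1-2\varepsilon)},$$

*then $E^*>0$ and $R_n=\exp\{-(E^*+o(1))r\}$. Otherwise $R_n\ge1/2$ for every $n$.*

The guarantee in [14] involves an unspecified constant and requires $\varepsilon<1/4$. That paper keeps the uncontaminated law fixed within each segment. Our upper bound on $R_n$ applies to its model, while our lower bound uses the freedom to vary that law.

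## 4 Conclusion

We have identified the minimax error exponent for counting and locating multiple mean changes over general convex error classes. One case remains open. If the levels are not identifiable, $b<a$ and $\ell<\infty$, the guarantee of Theorem 2 still holds, but our constructions match it only when $E_3\ge\min(E_1,E_2)$. Attaining the exact exponent uses $\mathcal Q$, $\delta$, $\lambda$ and $p$. The running time is a polynomial of possibly high degree, so the procedure is mainly a theoretical benchmark.

## Appendix: Proofs

The *overlap* $\|\mu\wedge\nu\|$ is the total mass of the minimum of two measures. For product measures it is at least the product of the overlaps of the factors. We use two standard results.

- **Minimax theorem [5].** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be convex. If $F:X\times Z\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $z$, then $\min_X\sup_ZF=\sup_Z\min_XF$.
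- **Cramér's lower bound [4, Theorem 2.2.3].** Let $\bar Z_m$ be the mean of $m$ i.i.d. real variables with log moment generating function $\Lambda$, possibly infinite, whose convex conjugate is $\Lambda^*$. For every open set $U$, $\liminf m^{-1}\log\Pr(\bar Z_m\in U)\ge-\inf_U\Lambda^*$.

Let $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, with shifts fixing $\infty$. Put

$$B_s(x)=x^s(1-x)^{1-s}+x^{1-s}(1-x)^s,\qquad \psi_s(\infty)=-\log B_s(\varepsilon)\in(0,\infty].$$

**Lemma 1.** *Assume (A1), and let $0<s<1$.*

*(a) For real $d$, $\psi_s(d)\le\psi_s(\infty)$. There are $P,Q\in\mathcal Q$ with $\min_{0\le t\le1}A_t(P,Q_d)=e^{-\phi(d)}$. In particular, $P=Q_d$ if $\phi(d)=0$.*

*(b) For $d\in\hat{\mathbb R}$ and $y<\psi_s(d)$, there are scores $f,f'$ such that*

$$(1-s)f(x)+sf'(x-d')\ge y$$

*for all $x$ and all real $d'$ in a neighborhood of $d$. Moreover, $\psi_s$ is lower semicontinuous on $\hat{\mathbb R}$.*

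**Proof:** For laws on $\hat{\mathbb R}$ we have

$$A_s(P,Q)=\inf_h\Big\{(1-s)\int e^{sh}\,dP+s\int e^{-(1-s)h}\,dQ\Big\},\tag{3}$$

where $h$ ranges over continuous functions that are constant near $\infty$. The inequality "$\le$" is the arithmetic–geometric mean inequality. For "$\ge$", truncate $\log(g'/g)$, use dominated convergence, and approximate the truncation boundedly in $L^1(P+Q)$ by such functions. By (3), $A_s$ is jointly concave and upper semicontinuous.

Define $\hat{\mathcal Q}$ like $\mathcal Q$, but allow $H$ to charge $\infty$. This set is compact and convex, so $A_s(P,Q_d)$ attains its maximum on $\hat{\mathcal Q}^2$. Move the masses that $P$ and $Q_d$ place at $\infty$ to a common real point that is an atom of neither. This leaves $A_s$ unchanged. Hence the maximum equals $e^{-\psi_s(d)}$ and is attained in $\mathcal Q^2$.

(a) Take $P_0\in\mathcal P$. The laws $(1-\varepsilon)P_0+\varepsilon(P_0)_d$ and $\varepsilon P_0+(1-\varepsilon)(P_0)_d$ form an admissible pair $(P,Q_d)$. They are the images of Bernoulli$(\varepsilon)$ and Bernoulli$(1-\varepsilon)$ under one Markov kernel, so their affinity is at least $B_s(\varepsilon)$.

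Next, let $(P,Q_d)$ maximize $A_{1/2}$, and let $\tau(x)=d-x$. By reflection invariance, $(\tau Q_d,\tau P)$ is also a maximizer, and by concavity so is the average of the two pairs. The average has the form $(\tilde P,\tau\tilde P)$. Its affinity $A_t$ is convex in $t$ and symmetric about $1/2$, so it is smallest at $t=1/2$.

(b) Let $d$ be real. The minimax theorem, applied to the negative of the expression in (3), gives an $h$ with $(1-s)U+sV<e^{-y}$, where

$$U=\sup_{P\in\hat{\mathcal Q}}\int e^{sh}\,dP,\qquad V=\sup_{Q\in\hat{\mathcal Q}}\int e^{-(1-s)h}\,dQ_d.$$

Set $f=sh-\log U$ and $f'=-(1-s)h(\cdot+d)-\log V$. Both exponentials have integral at most one throughout $\mathcal Q$, and

$$(1-s)f(x)+sf'(x-d)=-\log(U^{1-s}V^s)>y.$$

Subtracting a small constant turns $f,f'$ into scores. Uniform continuity extends the bound to $d'$ near $d$.

For $d=\infty$, choose $\varepsilon'\in(\varepsilon,1/2)$ with $-\log B_s(\varepsilon')>y$. By tightness, there is an $x_0>0$ with $Q(|x|>x_0)\le\varepsilon'$ for all $Q\in\mathcal Q$. Put $\chi(x)=\min\{1,(|x|-x_0)_+\}$ and $\beta=\log\{(1-\varepsilon')/\varepsilon'\}$, and let

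$$f=s\beta(2\chi-1)-\log B_s(\varepsilon'),\qquad f'=(1-s)\beta(2\chi-1)-\log B_s(\varepsilon').$$

Since $(1-\varepsilon')e^{-s\beta}+\varepsilon'e^{s\beta}=B_s(\varepsilon')=B_{1-s}(\varepsilon')$, both exponentials have integral at most one. For $|d'|\ge2x_0+2$ we have $\chi(x)+\chi(x-d')\ge1$, and so $(1-s)f(x)+sf'(x-d')\ge-\log B_s(\varepsilon')$. Again subtract a small constant.

In both cases, Hölder's inequality gives $e^yA_s(P,Q_{d'})\le1$ for all $P,Q\in\mathcal Q$. Thus $\psi_s\ge y$ near $d$, which proves lower semicontinuity. ∎

The next lemma is a weighted form of Chernoff's lower bound [2].

**Lemma 2.** *If $m\to\infty$, $L\ge1$ and $(\log L)/m\to c<\infty$, then*

$$\liminf m^{-1}\log\|LP^m\wedge Q^m\|\ge\min_{0\le s\le1}\{(1-s)c+\log A_s(P,Q)\}.$$

**Proof:** We may assume $A_0>0$. Let $Z_i$ be i.i.d. copies of $\log(g'/g)$ under $P$ conditioned on $\{gg'>0\}$. Then $\Lambda(s)=\log(A_s/A_0)$ on $[0,1]$, and the overlap equals $A_0^m\,\mathbb E\exp\{\min(\log L,m\bar Z_m)\}$. By Cramér's bound, the lower limit is at least

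$$\log A_0+\sup_x\ \min_{0\le s\le1}\{(1-s)c+sx-\Lambda^*(x)\}.$$

Restrict $x$ to the domain of $\Lambda^*$ and apply the minimax theorem. The result follows from $\Lambda^{**}=\Lambda$, which holds because $\Lambda$ is proper, convex and lower semicontinuous. ∎

**Lemma 3.** *Let $\omega_1,\dots,\omega_K$ be independent fair binary labels. Given the labels, observe independent cells with laws $\Pi_{k,\omega_k}$, where $\|\Pi_{k,0}\wedge\Pi_{k,1}\|\ge q$. Every estimator of $\sum_k\omega_k$ errs with probability at least $\min(1,Kq)/6$. Its error probability tends to one if $Kq\to\infty$.*

**Proof:** Write $\Pi_{k,\omega}=q\Gamma_k+(1-q)\Pi'_{k,\omega}$, with $\Gamma_k$ not depending on $\omega$. Reveal which cells were drawn from $\Gamma_k$, together with the labels of all other cells. The remaining $N\sim\mathrm{Bin}(K,q)$ labels are still independent and fair. Their sum has no atom larger than $(1+N)^{-1/2}$. The error probability is therefore at least

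$$1-\mathbb E(1+N)^{-1/2}\ge(1-2^{-1/2})(1-e^{-Kq}).$$

The right side gives the first claim, and the left side gives the second. ∎

For a finite set $\mathcal F\ni0$ of scores, define

$$\Psi_s(d)=\max_{f,f'\in\mathcal F}\ \inf_x\{(1-s)f(x)+sf'(x-d)\}\ge0,\qquad\Phi=\Psi_{1/2}.$$

Let $\hat{\mathcal D}$ be $\mathcal D$ together with all pairs having an infinite coordinate. It is a compact subset of $\hat{\mathbb R}^2$.

**Lemma 4.** *Assume (A1), (A2), $\ell<\infty$ and $0<E<E^*$. There are a finite $\mathcal F$ and $\gamma>0$ such that, for all large $n$ and all $(v,w)\in\mathcal D$,*

$$\lambda\{\Phi(v)+\Phi(w)\}\ge z_1,\qquad 2\{\lambda\Phi(v)+r\Phi(w)\}\ge z_1,\tag{4}$$

*and*

$$\Phi(v)<\gamma\ \Longrightarrow\ \lambda\Psi_s(w)\ge(1-s)z_0+sz_1\ \text{ for some }s\in(0,1).\tag{5}$$

**Proof:** Fix $E'\in(E,E^*)$. At every point of $\hat{\mathcal D}$,

$$\ell\{\phi(v)+\phi(w)\}>E'+b,\qquad2\{\ell\phi(v)+\phi(w)\}>E'+b.$$

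Moreover, either $\phi(v)>0$, or $\ell\psi_s(w)>E'+(1-s)a+sb$ for some $s$. On $\mathcal D$ these statements follow from the definition of $E^*$. At the other points they follow from Lemma 1(a) and $\phi(\infty)>0$.

By Lemma 1(b), finitely many scores make the same statements true for $\Phi$ and $\Psi_s$ at all real pairs in a neighborhood of the given point. The alternative $\phi(v)>0$ becomes a positive lower bound for $\Phi(v)$ on that neighborhood. Take a finite subcover. Let $\mathcal F$ collect its scores together with $0$, and let $\gamma$ be the smallest of its positive lower bounds. Since $\lambda/r\to\ell$ and $E<E'$, we obtain (4) and (5). ∎

**Lemma 5.** *Let $\vartheta,\vartheta'\in\Theta(\lambda,\delta)$ and $\zeta=\vartheta'-\vartheta$. Let $\Phi\ge0$ satisfy (4) on $\mathcal D$. Suppose that*

$$\sum_{l\in W_u}\Phi(\zeta_l)<z_1\quad\text{for every change point }u\text{ of either signal}.\tag{6}$$

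*Then the two signals have the same number of change points, and $|t_j(\vartheta)-t_j(\vartheta')|<2r$ for every $j$.*

**Proof:** A common change point is at least $\lambda$ from every other change point of either signal. Match it with itself. Divide the remaining change points into maximal chains $u_1<\dots<u_k$ whose consecutive gaps are less than $\lambda$. Within a chain, the points alternate between the two signals.

Fix a chain, and put $u_0=u_1-\lambda\ge1$ and $u_{k+1}=u_k+\lambda\le n+1$. For $0\le j\le k$, call $[u_j,u_{j+1})$ piece $j$, and let $d_j$ be its length. Then

$$d_0=d_k=\lambda,\qquad d_j<\lambda\ \ (0<j<k),\qquad d_{j-1}+d_j\ge\lambda\ \ (1\le j\le k).$$

The sequence $\zeta$ is constant on each piece and jumps by at least $\delta$ between adjacent pieces. Let $c_j$ be the value of $\Phi(\zeta_l)$ on piece $j$, and call the sum of $\Phi(\zeta_l)$ over a set its *cost*. By (4), $c_{j-1}+c_j\ge z_1/\lambda$. In particular, $k=1$ contradicts (6), so $k\ge2$.

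*The chain has even length.* Suppose that $d_{j-1}\le d_j\le d_{j+1}$ for some $0<j<k$. Since $d_j<d_0$, we have $j\ge2$. Pieces $j$ and $j+1$ both have length at least $d_j$. Pieces $j-2$ and $j-1$ both have length at least $\lambda-d_j$, because

$$d_{j-1}\ge\lambda-d_j,\qquad d_{j-2}\ge\lambda-d_{j-1}\ge\lambda-d_j.$$

These four pieces lie in $W_{u_j}$ and cost at least $d_jz_1/\lambda+(\lambda-d_j)z_1/\lambda=z_1$, contradicting (6). The mirror argument excludes $d_{j-1}\ge d_j\ge d_{j+1}$. Hence

$$d_0>d_1<d_2>d_3<\cdots.$$

Since $d_{k-1}<d_k$, the number $k$ is even. Match $u_j$ with $u_{j+1}$ for every odd $j$. Over all chains, this gives an order-preserving bijection between the two sets of change points.

*Matched points are close.* Let $j$ be odd. Since $d_{j+1}>d_j$, we have $x=\lambda-d_{j+1}\in[0,\lambda/2]$. The $\lambda$ indices following piece $j$ consist of piece $j+1$ and $x$ indices of piece $j+2$. If $x=0$, they cost $\lambda c_{j+1}\ge z_1/2-rc_j$ by (4). Otherwise, linearity in $x$ and (4) show that they cost

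$$(\lambda-x)c_{j+1}+xc_{j+2}\ge\min\Big\{\lambda c_{j+1},\ \frac\lambda2(c_{j+1}+c_{j+2})\Big\}\ge\frac{z_1}2-rc_j.$$

The same bound holds for the $\lambda$ indices preceding piece $j$. Thus $W_{u_j}$ costs at least $z_1+(d_j-2r)c_j$, and (6) forces $d_j<2r$. ∎

**Lemma 6.** *Formula (2) holds for $\mathcal Q=\mathcal V_\sigma$, and $\psi_s(d)$ increases with $|d|$. Moreover,*

$$\max_{P,Q\in\mathcal V_\sigma}\|P\wedge Q_d\|=\frac{4\sigma^2}{4\sigma^2+d^2}.$$

**Proof:** We may take $d>0$. Let $g,g'$ be the densities of $P,Q_d$, and put $J_t=\int gg'/\{tg+(1-t)g'\}$. Draw an observation from $P$ with probability $t$ and from $Q_d$ otherwise. The least mean squared error for predicting the binary label is $t(1-t)J_t$. Comparison with the best affine predictor gives

$$J_t\le\frac{\sigma^2}{\sigma^2+t(1-t)d^2}.$$

Now let $P$ put masses $e^{\mp\alpha}/(2\cosh\alpha)$ at $d/2\pm\sigma\cosh\alpha$, and let $Q_d$ exchange these masses. The means are $0$ and $d$, and both variances are $\sigma^2$. Every function on two points is affine, so this pair gives equality for all $t$. The identity

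$$A_s=\frac{\sin\pi s}{\pi}\int_0^1J_t\,t^{s-1}(1-t)^{-s}\,dt$$

shows that it also maximizes $A_s$. Evaluating its affinity gives (2). Monotonicity follows by differentiating in $\alpha$.

Finally, $\|P\wedge Q_d\|\le J_{1/2}\le4\sigma^2/(4\sigma^2+d^2)$. Equality holds when $P$ puts this mass at $d/2$ and the rest at $-2\sigma^2/d$, and $Q$ is the reflection of $P$. ∎

### Proof of Theorem 1

Let $K=\lfloor(p+1)/4\rfloor\ge1$, so that $(\log K)/r\to b$. Divide the indices into $K$ cells of length at least $\lfloor n/K\rfloor\ge4\lambda$. Each cell has an active part, governed by a fair label, followed by a buffer of at least $\lambda$ indices. The buffer has a fixed error law and a fixed level at least $\delta$ from all active levels.

In each construction below, a cell contains at most four segments. The signal therefore lies in $\Theta(\lambda,\delta)$ and has $p_0\le4K-1\le p$.

Suppose that the levels under the two labels differ by $d$ on $m$ indices. By Lemmas 1(a) and 2, the error laws there can be chosen to give overlap at least $\exp\{-m\phi(d)-o(m)\}$. If $\phi(d)=0$, the overlap is exactly one. First let $\ell<\infty$ and $(v,w)\in\mathcal D$.

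*Split.* On two stretches of length $\lambda$, use levels $(0,0)$ under label 0 and $(v,w)$ under label 1. The overlap is at least

$$q=\exp[-\lambda\{\phi(v)+\phi(w)\}-o(r)].$$

Here $p_0=2K-1+\sum_k\omega_k$, so a correct count determines $\sum_k\omega_k$.

*Shift.* On stretches of lengths $\lambda,\,2r+1,\,\lambda$, use levels $(0,\,v-w,\,v-w)$ under label 0 and $(v,\,v,\,2v-w)$ under label 1. Each pattern has one jump, of size $v-w$, and the patterns differ by $(v,w,v)$. The overlap is at least

$$q=\exp[-2\{\lambda\phi(v)+r\phi(w)\}-o(r)].$$

The two possible jump locations are $2r+1$ apart, so a successful estimate determines every label.

*Bump.* If $a=b$, taking $s=1/2$ shows that $E_3\ge E_1$, and no third construction is needed. Otherwise (A3) gives $\mathcal D_0=\{w:|w|\ge\delta\}$. Fix such a $w$, and put $L=\lfloor n/(K\lambda)\rfloor-3\ge1$. Then $(\log L)/\lambda\to c=(a-b)/\ell$.

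The active part consists of $L+2$ blocks of length $\lambda$. Under label 0, it has level $0$ and error law $P$. Under label 1, one of the $L$ inner blocks, chosen uniformly, instead has level $w$ and error law $Q$. Here $p_0=2K-1+2\sum_k\omega_k$.

Let $Z_j$ be the density of the absolutely continuous part of $Q_w^\lambda$ with respect to $P^\lambda$, evaluated on inner block $j$. Put $X_j=\min(1,Z_j/L)$. Under label 0, the $X_j$ are i.i.d. with

$$L\,\mathbb EX_1=\|LP^\lambda\wedge Q_w^\lambda\|=:y\le1.$$

The overlap of the two cell laws is therefore

$$\mathbb E\min\Big(1,\sum_jX_j\Big)\ge1-\mathbb E\prod_j(1-X_j)\ge1-e^{-y}\ge y/2.$$

The function $e^{(1-s)c}A_s(P,Q_w)$ is continuous and convex in $s\in[0,1]$ and concave in $(P,Q)$. Its supremum over $(P,Q)$ is convex in $s$, so it has the same infimum on $(0,1)$ as on $[0,1]$. By the minimax theorem and Lemma 2, for any $\iota>0$ we can choose $P,Q$ so that $q=y/2$ satisfies

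$$\liminf r^{-1}\log(Kq)\ge-\sup_{0<s<1}\{\ell\psi_s(w)-(1-s)a-sb\}-\iota.$$

Now optimize over the three constructions and their levels. For every real $E>E^*$, one of them has $Kq\ge e^{-Er}$ for all large $n$. When $\ell=\infty$, the shift construction with $\phi(v)=0$ gives the same conclusion, because its two long stretches have overlap one. Lemma 3 proves both assertions. ∎

### Proof of Proposition 1

Let $\bar\theta_l=\eta\lfloor\theta_l/\eta\rfloor$. Because $\delta/\eta$ is an integer, $\bar\theta$ belongs to $\Theta(\lambda,\delta)$ and has the change points of $\theta$.

For a fixed sequence $(f_l)$, inequality (1) and successive conditioning give

$$\mathbb E\exp\Big\{\sum_{l\in W_i}f_l(Y_l-\bar\theta_l)\Big\}\le1.$$

Hence $\Pr\{S_i(\bar\theta)\ge z\}\le N_0e^{-z}$. There are $n$ windows, and $\bar\theta$ is non-constant on at most $2M\lambda p$ of them. A union bound completes the proof. ∎

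### Proof of Theorem 2

*Finite $\ell$.* Take $\mathcal F$ and $\gamma$ from Lemma 4, and choose $M\ge2$ with $M\gamma\ge E+a$. Let $\vartheta,\vartheta'\in\mathcal C$ and $\zeta=\vartheta'-\vartheta$. In any window, $\zeta$ changes at most $4M$ times. On each of its constant pieces, choose the pair of scores that attains $\Psi_s$. This gives

$$\sum_{l\in W_i}\Psi_s(\zeta_l)\le(1-s)S_i(\vartheta)+sS_i(\vartheta')\qquad(0<s<1).\tag{7}$$

We verify (6) for large $n$. If $a=b$, the two thresholds coincide, and (6) follows from (7) with $s=1/2$.

If $a>b$, then $\lambda=O(\log n)$, so every window eventually contains at least $M\lambda$ indices. Let $u$ be a change point of $\vartheta'$, and suppose that $\vartheta$ is constant on $W_u$. By (7),

$$\sum_{l\in W_u}\Psi_s(\zeta_l)<(1-s)z_0+sz_1\le z_0\qquad(0<s<1).\tag{8}$$

Since $M\lambda\gamma\ge z_0$, some $l\in W_u$ has $\Phi(\zeta_l)<\gamma$. Take the segment of $\vartheta'$ that follows the segment of $l$ if $l<u$, and the one that precedes it if $l\ge u$. This segment has at least $\lambda$ indices in $W_u$. On them, $\zeta$ equals a constant $w$ with $|w-\zeta_l|\ge\delta$. Then (5) contradicts (8).

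The same argument applies with the two signals exchanged. Hence both signals are non-constant on $W_u$ whenever $u$ is a change point of either. Both are then subject to the threshold $z_1$, and (7) gives (6).

By Lemma 5, all candidates have the same number of change points, and their $j$th change points span an interval of length less than $2r$. On the event of Proposition 1, it follows that $\hat p=p_0$ and $|\hat t_j-t_j|\le r$ for all $j$. Since $\log N_0=O(\log r)$, this event fails with probability at most $\exp\{-Er+o(r)\}$.

*Infinite $\ell$.* Put $\phi^\circ=\inf_{\mathcal D_0}\phi$, which is positive because $E^*>0$. By Lemma 1, $\kappa$ is attained on the compact set $\hat{\mathcal D}$. If $\kappa$ were zero, the minimizer would be a real pair with $\phi(v)=\phi(w)=0$, giving $\phi^\circ=0$. Hence $\kappa>0$.

Replace $\lambda$ by $kr$, where $k\ge3$ is a fixed integer. For large $n$ this enlarges the model. As $k\to\infty$, we have $E_1=k\kappa-b\to\infty$ and $E_3\ge k\phi^\circ-a\to\infty$. Also,

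$$\liminf_{k\to\infty}\ \inf_{\mathcal D}\{k\phi(v)+\phi(w)\}\ge\phi^\circ.$$

Indeed, along any sequence on which the expression stays bounded, every limit point in $\hat{\mathcal D}$ has $\phi(v)=0$ and hence $\phi(w)\ge\phi^\circ$. Lower semicontinuity then gives the claim. The finite case therefore applies with the given $E$ once $k$ is large.

*Computation.* Choose $x_0$ so that every score in $\mathcal F$ is constant on $\{|x|>x_0\}$. Fix two grid points that are at least $\delta$ apart and farther than $x_0+\delta$ from all observations. In a candidate, replace each level farther than $x_0$ from all observations by one of these two points, according to the parity of its segment. The result is a candidate with the same change points. Thus $O(n)$ levels suffice.

A signal with these levels has $n^{O(M)}$ possible restrictions to a window. The spacing, jump and screening conditions can each be checked within single windows. Form a layered graph whose states at layer $i$ record an admissible restriction to $W_i$ and the number of change points up to $i$, and join compatible states in consecutive layers. Candidates correspond to paths through all the layers. Forward and backward reachability give all possible counts and the extreme positions of each change point in $n^{O(M)}$ operations.

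Finally, let $E\uparrow E^*$ and apply Theorem 1 to obtain the limit. When $E^*\le0$, the limit follows from Theorem 1 and $R_n\le1$. ∎

### Proof of Corollary 1

Take $r=\lfloor(\lambda-1)/2\rfloor$. Then $\ell=2$, $a=2a'$, $b=2b'$ and $E_2\ge E_1$. Theorem 2 bounds $C_n\le R_n$ from above. The split and bump constructions use only the count, so they bound $C_n$ from below. By the monotonicity in Lemma 6, $\min(E_1,E_3)=2G$.

To compute $\kappa$, monotonicity lets us take $v=-2\sigma x$ and $w=2\sigma y$, with $x,y\ge0$ and $x+y=\delta/(2\sigma)$. Then

$$e^{2\{\phi(v)+\phi(w)\}}=(1+x^2)(1+y^2)=(1-xy)^2+\frac{\delta^2}{4\sigma^2}.$$

The product $xy$ ranges over $[0,\delta^2/(16\sigma^2)]$. The minimum occurs at $xy=\min\{1,\delta^2/(16\sigma^2)\}$, which gives the stated formula. ∎

### Proof of Corollary 2

For the upper bound on $R_n$, fix $\Delta>0$ and put $m=\lceil\Delta^2\sigma^2/\delta^2\rceil$. For $k\le\lfloor n/m\rfloor$, let $Y_k'$ be the sum of the $k$th block of $m$ observations divided by $\sigma\sqrt m$. Put $\theta_k'=\sqrt m\,\theta_{km}/\sigma$. Then $\theta'\in\Theta(\lfloor\lambda/m\rfloor,\Delta)$, with change points $\lceil t_j/m\rceil$.

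The errors $Y_k'-\theta_k'$ have laws in $\mathcal V_1$, except possibly at these change points. There are at most $2M$ exceptions per window and the scores are bounded, so the failure bound of Proposition 1 holds up to a constant factor.

Apply Theorem 2 with radius $r'=\lfloor r/m\rfloor-1\sim T/\Delta^2$, and multiply the estimated locations by $m$. On success, they are within $mr'+m\le r$ of the truth. The limits in (A2) for the block problem are $\ell$, $\Delta^2a$ and $\Delta^2b$. By monotonicity, the infima defining its exponent may be restricted to $|v|,|w|\le\Delta$. For $|d|\le\Delta$, uniformly in $s$,

$$\psi_s(d)=\int_{|(1-2s)\alpha|}^{|\alpha|}\tanh u\,du=\{1+O(\Delta^2)\}\,\frac{s(1-s)d^2}{2}.$$

The exponent of the block problem, divided by $\Delta^2$, therefore tends to the stated $E^*$ as $\Delta\to0$.

For the lower bound, use the constructions of Theorem 1 with $N(0,\sigma^2)$ errors and all levels multiplied by $\delta$. For fixed $L$ and $d$, the overlap $\|L\,N(0,\sigma^2)^k\wedge N(\delta d,\sigma^2)^k\|$ is a nonincreasing function of $k\delta^2/\sigma^2$. It is thus at least the corresponding overlap for $\lceil k\delta^2/\sigma^2\rceil$ copies of $N(0,1)$ and $N(d,1)$. This pair has $A_s=\exp\{-s(1-s)d^2/2\}$, so Lemmas 2 and 3 give the bound with $T$ in place of $r$. ∎

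### Proof of Corollary 3

By Lemma 1(a), $\phi(d)=0$ exactly when $\mathcal Q$ meets its shift by $d$. This happens exactly when some probability measure is at least as large as both $(1-\varepsilon)P$ and $(1-\varepsilon)Q_d$, for some $P,Q\in\mathcal V_\sigma$. Equivalently,

$$(1-\varepsilon)\big(2-\|P\wedge Q_d\|\big)\le1.$$

By Lemma 6, such a pair exists if and only if $|d|\le d_\varepsilon:=2\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$.

If $\delta>2d_\varepsilon$, the lower semicontinuous function $\phi(v)+\phi(w)$ has no zero on the compact set $\hat{\mathcal D}$, so $\kappa>0$. Since $a=b=0$, we have $E^*\ge2\kappa>0$. Also $E^*<\infty$, because $\psi_s(d)\le-\log(2\varepsilon)$ by Lemma 1(a). Theorem 2 gives the rate.

If $\delta\le2d_\varepsilon$, the split construction with $w=-v=\delta/2$ gives two signals with different numbers of change points and the same law of the data. Hence $R_n\ge1/2$. ∎
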